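\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Exact Computation of Neumann Series of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the number of multiplications needed to evaluate $\mathbf{I}+\mathbf{B}+\cdots+\mathbf{B}^{N-1}$ exactly and without inversions, when linear combinations are free.
Dimitrov and Coelho reached about $1.70\log_2(N)$ multiplications for special sizes $N$, and Sao reached about $1.577\log_2(N)$ for powers of nine, using rational scalars.
We show that over any fixed commutative ring of positive characteristic, such as a finite field, $(1+o(1))\log_2(N)$ multiplications suffice for every size $N$.
The coefficient one is optimal.
Over the rational, real and complex numbers we obtain $1.573\log_2(N)$ for every sufficiently large $N$, and the optimal coefficient remains open.
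For complex Hermitian matrices, if conjugate transposition is also free, the optimal coefficient is again one.
\end{abstract}

\maketitle

\section{Introduction}

The Neumann series expresses the inverse of an operator close to the identity as a sum of powers.
Its truncation to $N$ terms serves as an approximate inverse in image rendering and wireless communication~\cite{DC}.
The truncated sum is also needed for its own sake, for instance in control theory and network analysis~\cite{Alonso}.
It makes sense over any ring, even when the closed formula for a geometric series would require inverting a singular matrix.
For dense matrices, its cost is dominated by the number of matrix multiplications.

Westreich~\cite{Westreich} evaluated the sum with at most $3\log_2(N)$ multiplications.
Lei and Nakamura~\cite{Lei} lowered the coefficient of $\log_2(N)$ to $2$ with the binary method.
Dimitrov and Cooklev~\cite{Cooklev} combined the bases two and three, and Matsumoto, Takagi and Takagi~\cite{Matsumoto} considered larger bases.
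Dimitrov and Coelho~\cite{DC} obtained the coefficient $1.72\ldots$ for powers of five, and approached $1.70158\ldots$ with powers of the bases $26, 677, \ldots$.
For sizes without special structure, their best mixed basis has the average coefficient $1.79\ldots$.

Later improvements use non-integer scalars.
Sastre~\cite{Sastre} showed how to evaluate polynomials of degree eight with three multiplications.
Sao~\cite{Sao} gave such a formula with rational scalars for the series of size nine (see also~\cite{Alonso}), and obtained the coefficient $5/\log_2(9)=1.5773\ldots$ for powers of nine.
This is the smallest coefficient for exact evaluation that we know in the literature.
Sao also reports the coefficient $1.54$ for a numerically determined formula of size fifteen.
That formula creates terms of higher degree, so it does not compute the truncated sum.
Since a multiplication at most doubles the degree, no coefficient can be smaller than one.

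In this paper we attain the coefficient one, for all sizes, over every commutative ring of positive characteristic.
The construction starts from the Frobenius identity and uses only integer scalars.
We also prove that, over any commutative ring, a coefficient attained on the powers of one basis is attained asymptotically on all sizes, in the worst case.
Table~\ref{tab:summary} summarizes the outcome.
For general matrices in characteristic zero we do not reach the coefficient one.
There our gain over the coefficient in~\cite{Sao} is small, and the main progress is the removal of the restriction on $N$.

\begin{table}[h]
\centering
\caption{Asymptotic coefficient of $\log_2(N)$ for exact evaluation}
\label{tab:summary}
\begin{tabular}{llll}\toprule
Setting & Sizes $N$ & Coefficient & Reference\\\midrule
Any ring & powers of $677$ & $1.7015\ldots$ & \cite{DC}\\
Rational scalars & powers of $9$ & $1.5773\ldots$ & \cite{Sao}\\\midrule
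Any ring & all & $1.7015\ldots$ & Theorem~\ref{theo:main}\\
Rings containing $1/2$ & all & $1.5729\ldots$ & Theorem~\ref{theo:main}\\
Fixed positive characteristic & all & $1$ (optimal) & Theorem~\ref{theo:main}\\
Complex Hermitian matrices, free adjoints & all & $1$ (optimal) & Theorem~\ref{theo:hermitian}\\\bottomrule
\end{tabular}
\end{table}

The remaining sections are arranged as follows.
Section~\ref{sec:math} fixes the cost model.
Section~\ref{sec:decomp} gives algorithms for small sizes and for powers of a prime.
Section~\ref{sec:optimal} compares the resulting bases.
Section~\ref{sec:comb} passes to arbitrary sizes and proves the main theorem.
Section~\ref{sec:app} treats Hermitian matrices and approximate inversion, and Section~\ref{sec:conclusion} lists open problems.

\section{Mathematical Background}
\label{sec:math}

Let $R$ be a nonzero commutative ring with unity.
Following~\cite{DC}, we write
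\[
f(N,x)=\sum_{n=0}^{N-1}x^n\in R[x],\qquad f(0,x)=0 .
\]
We use the elementary identities
\begin{align}
f(a+b,x)&=f(a,x)+x^a\cdot f(b,x),\label{eq:sum}\\
f(ab,x)&=f(a,x)\cdot f(b,x^a),\label{eq:prod}\\
x^a&=1+x\cdot f(a,x)-f(a,x).\label{eq:power}
\end{align}

Costs are measured in the nonscalar model of Paterson and Stockmeyer~\cite{PS}.
An \emph{algorithm with $k$ multiplications} is a sequence of polynomials $p_1,\ldots,p_k$, where each $p_i$ is the product of two $R$-linear combinations of $1,x,p_1,\ldots,p_{i-1}$.
It computes every $R$-linear combination of $1,x,p_1,\ldots,p_k$.
We denote by $\mu_R(N)$ the least $k$ for which some algorithm computes $f(N,x)$.
Substituting a square matrix $\mathbf{B}$ over $R$ for $x$ gives $f(N,\mathbf{B})$ with $\mu_R(N)$ matrix multiplications.
By induction $\deg p_i\le 2^i$, and hence
\begin{equation}
\label{eq:lower}
\mu_R(N)\ge\log_2(N-1)\qquad(N\ge2).
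\end{equation}

Let $\ell(n)$ be the length of a shortest addition chain for $n$, that is, the least number of multiplications that produce $x^n$ from $x$ when no other operation is used.
We need two bounds that go back to Brauer~\cite{Brauer}.
For positive integers $n$, $s$ and $w$,
\begin{align}
\ell(n)&\le(1+1/s)\log_2(n)+2^s,\label{eq:brauer}\\
\ell(2^w-1)&\le w-1+2\log_2(w).\label{eq:mersenne}
\end{align}
For~\eqref{eq:brauer}, one tabulates $x^j$ for $j<2^s$ and reads $n$ in base $2^s$.
Each digit after the first costs $s$ squarings and at most one more multiplication.
For~\eqref{eq:mersenne}, one follows the binary expansion of $w$.
The exponent $2^a-1$ becomes $2^{2a}-1$ after $a$ squarings and one multiplication, and it becomes $2^{a+1}-1$ after one squaring and one multiplication.
When $w$ is a power of two, this takes $w-1+\log_2(w)$ steps.

\section{Decomposition into Small Size and Prime Power Size Series}
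\label{sec:decomp}

Two algorithms can be joined at the price of two multiplications.
The possibility of gaining one more term at the same price is the idea behind the bases $26$ and $677$ in~\cite{DC}.
We record it in the form that we need.

\begin{theorem}[Composition of Series]
\label{theo:comp}
For positive integers $a$ and $b$, both $\mu_R(ab)$ and $\mu_R(ab+1)$ are at most $\mu_R(a)+\mu_R(b)+2$.
\end{theorem}

\begin{proof}
Compute $u=f(a,x)$ and $v=x\cdot u$.
By~\eqref{eq:power}, $x^a=1+v-u$ is now free, so $z=f(b,x^a)$ takes $\mu_R(b)$ further multiplications.
By~\eqref{eq:sum} and~\eqref{eq:prod}, one last multiplication gives either $f(ab,x)=u\cdot z$ or $f(ab+1,x)=1+v\cdot z$.
\end{proof}

\subsection{Fast Algorithms for Small Sizes}

The formula $f(5,x)=1+(1+x^2)\cdot(x+x^2)$ and Theorem~\ref{theo:comp} give the counts of~\cite{DC}, which hold over any $R$:
\begin{equation}
\label{eq:five}
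\mu_R(5)\le2,\qquad \mu_R(26)\le6,\qquad \mu_R(677)\le14 .
\end{equation}
The formula for size nine in~\cite{Sao} has denominators divisible by two and five.
The following instance of Sastre's scheme~\cite{Sastre} needs only halving.

\begin{corollary}[Sizes Nine and Eighty-Two]
\label{cor:nine}
If $2$ is invertible in $R$, then $\mu_R(9)\le3$ and $\mu_R(82)\le8$.
\end{corollary}

\begin{proof}
Compute
\[
u=x\cdot x,\qquad v=u\cdot\left(u+\tfrac12x\right),\qquad z=\left(v+\tfrac78x\right)\cdot\left(v+\tfrac34u-\tfrac14x\right).
\]
Expanding gives $z=x^8+x^7+x^6+x^5+\tfrac5{16}x^4+\tfrac{21}{32}x^3-\tfrac7{32}x^2$.
Therefore $f(9,x)=z+\tfrac{11}{16}v+\tfrac{39}{32}u+x+1$.
For size $82$, apply Theorem~\ref{theo:comp} with $a=b=9$.
\end{proof}

Sao~\cite{Sao} asks whether size fifteen admits an exact formula with four multiplications.
An inspection of the possible degrees shows that it does not.
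A general study of the polynomials reachable with few multiplications is given in~\cite{JL}.

\begin{theorem}[Limit of Four Multiplications]
\label{theo:four}
If $R$ is a field of characteristic zero and $N\ge14$, then $\mu_R(N)\ge5$.
\end{theorem}

\begin{proof}
Suppose that four multiplications suffice, and let $V_i$ be the span of $1,x,p_1,\ldots,p_i$.
The nonzero elements of $V_i$ have at most $i+2$ different degrees.
Since $V_4$ reaches degree at least $13$, the space $V_3$ reaches degree at least $7$, the space $V_2$ reaches degree $4$, and $V_1$ reaches degree $2$.
So the degrees in $V_2$ are $0,1,2,4$, which forces $\deg p_3=8$.
The degrees in $V_3$ are then $0,1,2,4,8$, which forces $\deg p_4=16$ and $N=17$.

In the rest of this proof, $O(x^j)$ stands for terms of degree at most $j$.
Take monic $p\in V_2$ and $q\in V_3$ of degrees $4$ and $8$.
Then $q=p^2+O(x^6)$, and for some $a,b\in V_2$ and $c\in V_3$ we have
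\[
f(17,x)=(q+a)(q+b)+c=\Bigl(q+\frac{a+b}2\Bigr)^2-\Bigl(\frac{a-b}2\Bigr)^2+c .
\]
The last two terms add up to $\lambda q+O(x^6)$ for a scalar $\lambda$.
Hence $f(17,x)=Q^2+O(x^6)$ with the polynomial $Q=q+(a+b+\lambda)/2$.
The monic square root of $f(17,x)$, as a Laurent series in $1/x$, is therefore $Q+O(x^{-2})$.
But this root also equals $x^8(1-1/x)^{-1/2}+O(x^{-9})$, in which $x^{-1}$ has the nonzero coefficient $\binom{18}{9}4^{-9}$.
This is a contradiction.
\end{proof}

\subsection{Powers of a Prime in Positive Characteristic}

If a prime $P$ is zero in $R$, the classical Frobenius identity gives $f(P^w,x)=(1-x)^{P^w-1}$.
The whole series is then a single power, and the successive variables $x^P,x^{P^2},\ldots$ need not be computed.
This identity does not hold in general when only a power of $P$ is zero.
However, a number of multiplications independent of $w$ repairs it, by the congruence that underlies Teichm\"uller lifting.

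\begin{theorem}[Series of Prime Power Size]
\label{theo:frob}
Let $P$ be a prime and suppose that $P^e=0$ in $R$, where $e\ge1$.
For every $w\ge e$,
\[
\mu_R(P^w)\le\ell(P^{w-e+1}-1)+\mu_{\mathbb Z}(P^{e-1})+2 .
\]
If $e=1$, then $\mu_R(P^w)\le\ell(P^w-1)$.
\end{theorem}

\begin{proof}
Put $q=P^{w-e+1}$ and $h=P^{e-1}$.
In $\mathbb Z[x]$, define
\[
u=(1-x)^{q-1},\qquad y=1-(1-x)\cdot u=1-(1-x)^q .
\]
As $q$ is a power of $P$, we have $y\equiv x^q\pmod P$.

Let $a,b\in\mathbb Z[x]$ satisfy $a\equiv b\pmod{P^j}$ with $j\ge1$.
In the product $a^P-b^P=(a-b)\sum_{i=0}^{P-1}a^ib^{P-1-i}$, the sum is congruent to $Pb^{P-1}$, hence to zero, modulo $P$.
So $a^P\equiv b^P\pmod{P^{j+1}}$.
Applying this $e-1$ times gives $y^h\equiv x^{qh}\pmod{P^e}$.
In $R[x]$ we therefore have
\begin{align*}
(1-x)\cdot u\cdot f(h,y)&=(1-y)\cdot f(h,y)\\
&=1-y^h\\
&=1-x^{P^w}\\
&=(1-x)\cdot f(P^w,x).
\end{align*}
The leading coefficient of $1-x$ is a unit, so $1-x$ is not a zero divisor in $R[x]$.
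It follows that
\[
f(P^w,x)=u\cdot f(h,y).
\]
We spend $\ell(q-1)$ multiplications on $u$, one on $y$, at most $\mu_{\mathbb Z}(h)$ on $f(h,y)$ and one on the final product.
When $e=1$ we have $f(h,y)=1$, and only $u$ is needed.
\end{proof}

The factor $1-x$ is cancelled in the proof only.
The resulting polynomial identity applies to every matrix $\mathbf{B}$ over $R$, whether or not $\mathbf{I}-\mathbf{B}$ is invertible.
Table~\ref{tab:two} shows some counts in characteristic two.

\begin{table}[h]
\centering
\caption{Number of multiplications in characteristic two}
\label{tab:two}
\begin{tabular}{cccc}\toprule
Size $N$ & Binary method & Theorem~\ref{theo:frob} & Lower bound~\eqref{eq:lower}\\\midrule
$2^{8}$ & $14$ & $10$ & $8$\\
$2^{16}$ & $30$ & $19$ & $16$\\
$2^{32}$ & $62$ & $36$ & $32$\\
$2^{64}$ & $126$ & $69$ & $64$\\\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Complexity for Prime Power Sizes]
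\label{cor:frob}
Fix a prime $P$ and $e\ge1$ with $P^e=0$ in $R$.
As $m=P^w$ tends to infinity,
\[
\frac{\mu_R(m)}{\log_2(m)}\le1+O\Bigl(\frac1{\log\log m}\Bigr).
\]
If $P=2$, then $\mu_R(2^w)\le w+2\log_2(w)+O(1)$.
\end{corollary}

\begin{proof}
In Theorem~\ref{theo:frob}, the term $\mu_{\mathbb Z}(P^{e-1})+2$ is constant and the argument of $\ell$ is less than $m$.
For the first claim use~\eqref{eq:brauer} with $s=\lceil\frac12\log_2\log_2(m)\rceil$.
For the second use~\eqref{eq:mersenne}.
\end{proof}

\section{Choice of Basis and the Asymptotic Coefficient}
\label{sec:optimal}

For a basis $b\ge2$, define its coefficient $\gamma_R(b)$, and the best possible coefficient $c_R$, by
\[
\gamma_R(b)=\frac{\mu_R(b)+2}{\log_2(b)},\qquad c_R=\inf_{b\ge2}\gamma_R(b).
\]
Repeated use of Theorem~\ref{theo:comp} shows that
\begin{equation}
\label{eq:powers}
\mu_R(m)\le\gamma_R(b)\log_2(m)-2\qquad\text{for } m=b,b^2,b^3,\ldots.
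\end{equation}

\begin{theorem}[Bounds on the Best Coefficient]
\label{theo:coef}
For every $R$ we have $1\le c_R<16/\log_2(677)$, and no basis attains $c_R$.
If $2$ is invertible in $R$, then $c_R<10/\log_2(82)=1.57293\ldots$.
If the characteristic of $R$ is a prime power, then $c_R=1$.
\end{theorem}

\begin{proof}
By~\eqref{eq:lower}, $\mu_R(b)+2\ge\log_2(4b-4)\ge\log_2(b)$, so $c_R\ge1$.
By Theorem~\ref{theo:comp},
\[
\gamma_R(b^2+1)\le\frac{2\mu_R(b)+4}{\log_2(b^2+1)}<\gamma_R(b),
\]
so the infimum is not attained.
The three upper bounds follow from~\eqref{eq:five}, Corollary~\ref{cor:nine} and Corollary~\ref{cor:frob}, respectively.
\end{proof}

So far $c_R$ describes only a sparse set of favorable sizes.
We show next that it describes all of them.

\section{Combination of Bases for Arbitrary Sizes}
\label{sec:comb}

The mixed basis methods of~\cite{Cooklev,DC} remove the least significant digit of $N$ and then change the variable.
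Each digit is handled in a new variable, and an unfavorable digit is paid for each time it occurs.
We read $N$ from the most significant digit instead.
All digits are then handled in the original variable $x$, so one table serves for all of them, as in Brauer's method for powers~\cite{Brauer}.
We use a large basis $m$ to lengthen the series and a small basis $2^s$ to insert the digits.

\begin{theorem}[Reduction of Arbitrary Sizes to One Basis]
\label{theo:transfer}
For all integers $N\ge1$, $m\ge2$ and $s\ge1$,
\begin{equation}
\label{eq:transfer}
\mu_R(N)\le\Bigl(\frac{\mu_R(m)+3}{\log_2(m)}+\frac1s\Bigr)\log_2(N)+2^{s+1}\Bigl\lceil\frac{\log_2(m)}s\Bigr\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Let $d=\lceil\log_2(m)/s\rceil$ and
\[
T=\{\,j\,2^{si}:0\le i<d,\ 1\le j<2^s\,\}.
\]
Every element of $T$ other than $1$ is a sum of two smaller elements of $T$.
Indeed, $j2^{si}=(j-1)2^{si}+2^{si}$ for $j\ge2$, and $2^{si}=(2^s-1)2^{s(i-1)}+2^{s(i-1)}$ for $i\ge1$.
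By~\eqref{eq:sum} and $x^{a+b}=x^a\cdot x^b$, we can tabulate the pairs $(x^t,f(t,x))$ for $t\in T$ with two multiplications each.
This takes at most $2d(2^s-1)$ multiplications in total.

Suppose that $f(a,x)$ is known.
We use two kinds of steps.
\begin{enumerate}
\item[(i)] For $0\le r<m$, we obtain $f(a+r,x)$ with at most $d$ multiplications.
Since $r<2^{sd}$, it is a sum of at most $d$ elements of $T$.
Adding one such element $t$ to the current size $a'$ costs one multiplication, because $f(t+a',x)=f(t,x)+x^t\cdot f(a',x)$.
\item[(ii)] We obtain $f(am,x)$ with $\mu_R(m)+2$ multiplications.
One of them gives $x^a$ by~\eqref{eq:power}, the next $\mu_R(m)$ give $f(m,x^a)$, and the last is the product in~\eqref{eq:prod}.
\end{enumerate}

Write $N=r_km^k+\cdots+r_1m+r_0$ with $0\le r_i<m$ and $k=\lfloor\log_m(N)\rfloor$.
Starting from $f(0,x)=0$, step (i) gives $f(r_k,x)$.
For $i=k-1,\ldots,0$, steps (ii) and (i) replace the current size $a$ by $am+r_i$.
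The final size is $N$, and the total cost is at most
\[
2d(2^s-1)+d+k\,(\mu_R(m)+2+d).
\]
The first two terms add up to less than $2^{s+1}d$.
In the third, use $k\le\log_2(N)/\log_2(m)$ and $d\le1+\log_2(m)/s$.
\end{proof}

When the characteristic has several prime factors, each of them calls for a different basis.
The corresponding algorithms can share their multiplications.

\begin{theorem}[Simultaneous Use of Different Prime Bases]
\label{theo:crt}
Let $R$ have characteristic $M=M_1\cdots M_r$, where the $M_j$ are powers of distinct primes.
Then
\[
\mu_R(N)\le\max_{1\le j\le r}\mu_{\mathbb Z/M_j\mathbb Z}(N),
\]
and this bound is attained with integer scalars.
\end{theorem}

\begin{proof}
For each $j$, take an optimal algorithm over $\mathbb Z/M_j\mathbb Z$.
Append products $0\cdot0$ until all these algorithms have the same length $k$.
Each is described by the scalars in its $2k$ factors and in its output, and the $r$ lists of scalars have the same shape.
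By the Chinese remainder theorem, there is one list of integers that reduces to the $j$th list modulo $M_j$ for every $j$.
This list defines an algorithm over $\mathbb Z$ with $k$ multiplications.
Its output is congruent to $f(N,x)$ modulo every $M_j$, hence modulo $M$, and so it equals $f(N,x)$ in $R[x]$.
\end{proof}

We can now state the main result.

\begin{theorem}[Complexity of Series of Arbitrary Size]
\label{theo:main}
Fix a nonzero commutative ring $R$ and write $L=\log_2(N)$.
As $N$ tends to infinity through all integers, $\mu_R(N)/L$ converges to $c_R$, and the following bounds hold.
\begin{enumerate}
\item[(a)] If $R$ has positive characteristic, then $c_R=1$ and
\[
\log_2(N-1)\le\mu_R(N)\le L+O(L/\log L).
\]
Integer scalars suffice, and the implied constant depends only on the characteristic.
If the characteristic is a power of two, then $\mu_R(N)\le L+(1+o(1))L/\log_2(L)$.
\item[(b)] If $2$ is invertible in $R$, then $\mu_R(N)\le\dfrac{10}{\log_2(82)}L+O(L/\log L)$.
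\item[(c)] In all cases, $\mu_R(N)\le\dfrac{16}{\log_2(677)}L+O(L/\log L)$.
\end{enumerate}
In particular, over any fixed field, $\mu_R(N)<1.573\log_2(N)$ for all sufficiently large $N$.
\end{theorem}

\begin{proof}
Fix a basis $b\ge2$.
Let $m$ be the least power of $b$ with $\log_2(m)\ge\sqrt L$, and let $s=\lceil\frac14\log_2(L)\rceil$.
Then $\log_2(m)=\sqrt L+O(1)$.
In~\eqref{eq:transfer} we have $3L/\log_2(m)=O(\sqrt L)$ and $L/s=O(L/\log L)$, and the last term is $O(L^{3/4})$.
Thus
\begin{equation}
\label{eq:short}
\mu_R(N)\le\frac{\mu_R(m)}{\log_2(m)}\,L+O(L/\log L).
\end{equation}
By~\eqref{eq:powers}, the fraction is at most $\gamma_R(b)$.
The choices $b=82$ and $b=677$ give (b) and (c).
Since $b$ is arbitrary, we also get $\limsup\mu_R(N)/L\le c_R$.
On the other hand, $\gamma_R(N)\ge c_R$ means that $\mu_R(N)\ge c_RL-2$.
This proves the convergence.

The lower bound in (a) is~\eqref{eq:lower}.
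For the upper bound, Theorem~\ref{theo:crt} lets us assume that $R=\mathbb Z/P^e\mathbb Z$.
Take $b=P$.
By Corollary~\ref{cor:frob}, the fraction in~\eqref{eq:short} is at most $1+O(1/\log L)$, as required.

When $P=2$, apply~\eqref{eq:transfer} instead with
\begin{equation}
\label{eq:params}
m=2^w,\qquad w=\lceil(\log_2L)^2\rceil,\qquad s=\lfloor\log_2L-3\log_2\log_2L\rfloor ,
\end{equation}
where $s\ge1$ for large $N$.
Corollary~\ref{cor:frob} gives $(\mu_R(m)+3)L/w\le L+O(L\log(w)/w)=L+o(L/\log L)$.
Moreover $L/s=(1+o(1))L/\log_2(L)$ and $2^{s+1}\lceil w/s\rceil=O(L/\log^2L)$.
This completes (a).
Finally, every field is covered by (a) or (b).
\end{proof}

Erd\H{o}s~\cite{Erdos} proved that $\ell(N)=L+(1+o(1))L/\log_2(L)$ on a set of integers $N$ of density one.
So, when the characteristic is a power of two and for almost all $N$, the whole series costs no more than an addition chain for its last term, up to $o(L/\log L)$ multiplications.
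The error terms in Theorem~\ref{theo:main} decay slowly relative to $L$, and the theorem gives no advantage for series with only a few terms.

\section{Application to Hermitian Matrices and Approximate Inversion}
\label{sec:app}

The matrices inverted in massive MIMO systems are complex Gram matrices, and so they are Hermitian.
For such inputs the coefficient one can be reached in characteristic zero, provided that the model is enlarged.
In this section we count products of general complex matrices, and we treat the conjugate transpose $\mathbf{Z}^*$ as free, since it costs no more than a matrix addition.
The method resembles the familiar computation of two real Fourier transforms by one complex transform.

\begin{theorem}[Series of a Hermitian Matrix]
\label{theo:hermitian}
Suppose that complex linear combinations and conjugate transposition are free.
For Hermitian $\mathbf{B}$, the sum $f(2^w,\mathbf{B})$ can be computed with $w$ multiplications.
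For arbitrary $N$, the sum $f(N,\mathbf{B})$ can be computed with at most $L+(1+o(1))L/\log_2(L)$ multiplications, where $L=\log_2(N)$.
Any fixed sequence of such operations that computes $f(N,\mathbf{B})$ for all Hermitian $\mathbf{B}$, with $N\ge2$, contains at least $\log_2(N-1)$ multiplications.
\end{theorem}

\begin{proof}
Start from $\mathbf{Y}_0=\mathbf{B}$ and $\mathbf{S}_0=\mathbf{I}$.
With $\mathrm{i}=\sqrt{-1}$, set
\[
\mathbf{Z}_k=(\mathbf{Y}_k+\mathrm{i}\mathbf{S}_k)\cdot\mathbf{Y}_k,\qquad
\mathbf{Y}_{k+1}=\frac{\mathbf{Z}_k+\mathbf{Z}_k^*}{2},\qquad
\mathbf{S}_{k+1}=\mathbf{S}_k+\frac{\mathbf{Z}_k-\mathbf{Z}_k^*}{2\mathrm{i}} .
\]
Assume that $\mathbf{Y}_k=\mathbf{B}^{2^k}$ and $\mathbf{S}_k=f(2^k,\mathbf{B})$.
Then $\mathbf{Y}_k^2$ and $\mathbf{S}_k\mathbf{Y}_k$ are real polynomials in $\mathbf{B}$, so both are Hermitian.
Hence $\mathbf{Y}_{k+1}=\mathbf{Y}_k^2$ and $\mathbf{S}_{k+1}=\mathbf{S}_k+\mathbf{S}_k\mathbf{Y}_k=f(2^{k+1},\mathbf{B})$.
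The first claim follows by induction.

The proof of Theorem~\ref{theo:transfer} calls the algorithm of size $m$ only at powers of $\mathbf{B}$, which are Hermitian.
So~\eqref{eq:transfer} holds here with $m=2^w$ and with $w$ in place of $\mu_R(m)$.
The parameters~\eqref{eq:params} give the second claim.

For the lower bound, take $\mathbf{B}=x\mathbf{I}$ with $x$ real.
All entries of all computed matrices are polynomials in $x$.
The free operations do not increase the largest degree, and a multiplication at most doubles it.
\end{proof}

This also applies to the inversion of any nonsingular complex matrix $\mathbf{A}$.
For $0<\alpha<2/\|\mathbf{A}\|_2^2$, the matrix $\mathbf{B}=\mathbf{I}-\alpha\mathbf{A}\mathbf{A}^*$ is Hermitian and has norm less than one.
The matrix $\mathbf{X}_w=\alpha\mathbf{A}^*f(2^w,\mathbf{B})$ satisfies $\mathbf{I}-\mathbf{A}\mathbf{X}_w=\mathbf{B}^{2^w}$, so it is the $w$th Newton--Schulz iterate from $\alpha\mathbf{A}^*$.
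Theorem~\ref{theo:hermitian} produces it with $w+2$ multiplications instead of the usual $2w$.
The saving concerns calls to a general multiplication routine.
A routine that computes only one triangle of each Hermitian product exploits the same symmetry, so the two savings do not accumulate.

\section{Conclusions}
\label{sec:conclusion}

We have shown that, over every nonzero commutative ring $R$, exact evaluation of the truncated Neumann series takes $(c_R+o(1))\log_2(N)$ multiplications, whatever the arithmetic structure of $N$.
In positive characteristic $c_R=1$, which matches the degree bound.
Over fields of characteristic zero $1\le c_R<1.573$.
For complex Hermitian matrices, free conjugate transposition brings the coefficient down to one.

The value of $c_R$ in characteristic zero is left open, and we do not know whether it exceeds one.
By Theorem~\ref{theo:main}, a single basis with a smaller coefficient would improve the bound for all large sizes.
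By Theorem~\ref{theo:four} and the bound~\eqref{eq:lower}, such a basis over a field of characteristic zero would need at least five multiplications.
The true order of $\mu_R(N)-\log_2(N)$ in positive characteristic is also unknown.

\begin{thebibliography}{99}

\bibitem{Alonso}
J.~M. Alonso, J.~Sastre, J.~Ib\'a\~nez and E.~Defez,
\emph{A systematic framework for stable and cost-efficient matrix polynomial evaluation},
arXiv:2603.23143, 2026.

\bibitem{Brauer}
A.~Brauer,
\emph{On addition chains},
Bull. Amer. Math. Soc. 45 (1939), 736--739.

\bibitem{DC}
V.~S. Dimitrov and D.~F.~G. Coelho,
\emph{On the computation of Neumann series},
arXiv:1707.05846, 2017.

\bibitem{Cooklev}
V.~S. Dimitrov and T.~V. Cooklev,
\emph{Hybrid algorithm for the computation of the matrix polynomial $I+A+\cdots+A^{N-1}$},
IEEE Trans. Circuits Syst. I 42 (1995), 377--380.

\bibitem{Erdos}
P.~Erd\H{o}s,
\emph{Remarks on number theory III. On addition chains},
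Acta Arith. 6 (1960), 77--81.

\bibitem{JL}
E.~Jarlebring and G.~Lorentzon,
\emph{The polynomial set associated with a fixed number of matrix-matrix multiplications},
arXiv:2504.01500, 2025.

\bibitem{Lei}
L.~Lei and T.~Nakamura,
\emph{A fast algorithm for evaluating the matrix polynomial $I+A+\cdots+A^{N-1}$},
IEEE Trans. Circuits Syst. I 39 (1992), 299--300.

\bibitem{Matsumoto}
K.~Matsumoto, K.~Takagi and N.~Takagi,
\emph{Algorithms for evaluating the matrix polynomial $I+A+A^2+\cdots+A^{N-1}$ with reduced number of matrix multiplications},
IEICE Trans. Fundamentals E101-A (2018), 467--471.

\bibitem{PS}
M.~S. Paterson and L.~J. Stockmeyer,
\emph{On the number of nonscalar multiplications necessary to evaluate polynomials},
SIAM J. Comput. 2 (1973), 60--66.

\bibitem{Sao}
P.~Sao,
\emph{Fast evaluation of truncated Neumann series by low-product radix kernels},
arXiv:2602.11843, 2026.

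\bibitem{Sastre}
J.~Sastre,
\emph{Efficient evaluation of matrix polynomials},
Linear Algebra Appl. 539 (2018), 229--250.

\bibitem{Westreich}
D.~Westreich,
\emph{Evaluating the matrix polynomial $I+A+\cdots+A^{N-1}$},
IEEE Trans. Circuits Syst. 36 (1989), 162--164.

\end{thebibliography}

\end{document}
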